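\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{braket}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\etr}{\eta_{\mathrm{tr}}}
\newcommand{\ec}{\eta_{\mathrm{tr}}^{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
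\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Complete Trace Norm Contraction Coefficient and its\\ Semidefinite Relaxation: the Worst-Case Ratio is $2/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delsol, Fawzi, Kochanowski and Ramachandran bound the trace norm contraction coefficient of a quantum channel by a hierarchy of semidefinite programs. The first level can exceed this coefficient by a factor that grows with the dimension. We show that, for every finite-dimensional channel, it is within a factor $\pi/2$ of the \emph{complete} contraction coefficient. Equivalently, entanglement-assisted codes for one bit approach at least $2/\pi$ times the bias of the best non-signalling code. We also show that $2/\pi$ is the exact worst-case ratio for this relaxation, even among classical channels. The proof rests on a sharp inequality: matrices $X_i$ that sum to zero satisfy $\E\|\sum_i \varepsilon_iX_i\|_1\leq \frac{2}{\pi}\sum_i\|X_i\|_1$ for independent uniform signs $\varepsilon_i$.
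\end{abstract}

\section{Introduction}\label{sec:intro}

The simplest coding task for a quantum channel $\Phi$ is to send one uniformly random bit in one use. We measure a code by its \emph{bias} $2p-1$, where $p$ is its success probability. Without assistance, the optimal bias is the trace norm contraction coefficient $\etr(\Phi)$. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} proved that it is \NP-hard to approximate within a factor $1/\sqrt2+\varepsilon$, and they constructed semidefinite programs $\SDP_1(\Phi)\geq\SDP_2(\Phi)\geq\cdots$ that converge to it. Their error estimate, like that of the later sum-of-squares hierarchy of Ta and Tran~\cite{TaTran}, becomes small only at a level that grows with the dimension. The first level is the cheapest, and it performs well on the examples of~\cite{DFKR}. However, it can overestimate $\etr(\Phi)$ by a factor $d-1$ in dimension $d$ (Proposition~\ref{prop:comparison}). This raises the question of how much of the bias promised by the first level a physical code can deliver.

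The first level describes codes assisted by non-signalling correlations~\cite{LeungMatthews,WXD}, so the natural candidates are codes assisted by entanglement. For classical channels, Hemenway, Miller, Shi and Wootters~\cite{HMSW} showed that unassisted codes reach half of the non-signalling bias, and no more in the worst case. Prevedel \emph{et al.}~\cite{Prevedel} found a classical channel on which entanglement helps to send a bit. Berta, Fawzi and Scholz~\cite{BFS} improved the code for that channel and gave a hierarchy of upper bounds for entanglement-assisted coding over classical channels. For quantum channels, Oufkir and Berta~\cite{OufkirBerta} round non-signalling codes to entanglement-assisted ones. Their guarantees concern the success probability, and they do not give a constant fraction of a small bias. For the bias, we are not aware of any earlier universal constant better than $1/2$, even for classical channels. We determine the best constant.

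\subsection{Main Results}

The optimal bias of entanglement-assisted codes is the following coefficient, studied in~\cite{GHNW,HGNW} (see Proposition~\ref{prop:operational}).

\begin{definition}\label{def:complete}
The \emph{complete trace norm contraction coefficient} of a channel $\Phi$ from $A$ to $B$ is
\begin{equation}\label{eq:complete}
\ec(\Phi)=\sup_{R}\ \sup_{\substack{\rho\neq\sigma\in\D(AR)\\ \rho_R=\sigma_R}}\frac{\|(\Phi\otimes\Id_R)(\rho-\sigma)\|_1}{\|\rho-\sigma\|_1},
\end{equation}
where $R$ ranges over all finite-dimensional systems. Restricting to a trivial system $R$ gives $\etr(\Phi)$.
\end{definition}

The dimension of $R$ in~\eqref{eq:complete} is unbounded. Our first result shows that one semidefinite program nevertheless determines $\ec(\Phi)$ up to a factor $\pi/2$.

\begin{theorem}[Rounding the first level]\label{thm:rounding}
For every channel $\Phi$ between finite-dimensional systems,
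\begin{equation}\label{eq:main}
\frac{2}{\pi}\,\SDP_1(\Phi)\ \leq\ \ec(\Phi)\ \leq\ \SDP_1(\Phi).
\end{equation}
More precisely, let $d_A$ be the input dimension. For every integer $N\geq1$, there is a code assisted by a state of Schmidt rank at most $Nd_A^{2N}$ whose bias is at least $(2/\pi-N^{-1/6})\,\SDP_1(\Phi)$.
\end{theorem}

The upper bound in~\eqref{eq:main} is standard, and the lower bound is proven in Section~\ref{sec:rounding}. The code is explicit once the program is solved. The parties share $2N$ copies of an optimal input state, together with a maximally entangled \emph{pointer} of dimension $N$. The sender measures her half of the pointer in one of two mutually unbiased bases, according to the message, and transmits the copy indicated by the outcome. For fixed $\varepsilon>0$, a fraction $2/\pi-\varepsilon$ of the optimal bias is thus reached with $O(\log d_A)$ entangled qubits. The theorem also gives a polynomial-time $(2/\pi-\varepsilon)$-approximation of $\ec(\Phi)$ for channels with a rational Choi matrix (Remark~\ref{rem:algorithm}).

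Our second result shows that no other way of using entanglement has a better guarantee. For even $n$, let $\W_n$ be the classical channel that, on input $i\in\{1,\dots,n\}$, outputs a uniformly random subset of $\{1,\dots,n\}$ of size $n/2$ containing $i$. The channel of~\cite{Prevedel} is $\W_4$, and channels of this kind are the tight examples for unassisted coding in~\cite{BarmanFawzi}.

\begin{theorem}[Optimality of the constant]\label{thm:optimal}
For every even $n\geq2$, we have $\SDP_1(\W_n)=1$ and
\begin{equation}\label{eq:optimal}
\frac2\pi\ \leq\ \ec(\W_n)\ \leq\ \frac{2}{\pi}\cdot\frac{1}{1-n^{-1/2}}.
\end{equation}
Hence the infimum of $\ec(\Phi)/\SDP_1(\Phi)$ over channels with $\SDP_1(\Phi)>0$ equals $2/\pi$, and the infimum over classical channels is the same.
\end{theorem}

Since $\etr(\W_n)=n/(2n-2)$, the unassisted, entanglement-assisted and non-signalling biases of $\W_n$ tend to $1/2$, $2/\pi$ and $1$. Note that Theorem~\ref{thm:optimal} is a statement about the relaxation $\SDP_1$. We do not claim that $2/\pi$ is the best factor achievable in polynomial time.

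The upper bound in~\eqref{eq:optimal} has to cover entangled states of every dimension and with arbitrary Schmidt coefficients. In Section~\ref{sec:optimal}, we derive it from the following matrix inequality.

\begin{theorem}[Random signs in a vanishing sum]\label{thm:signs}
Let $X_1,\dots,X_n$ be complex matrices of the same size with $\sum_iX_i=0$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Then
\begin{equation}\label{eq:signs}
\E\,\Bigl\|\sum_{i=1}^n\varepsilon_iX_i\Bigr\|_1\ \leq\ \frac{2}{\pi}\sum_{i=1}^n\|X_i\|_1 .
\end{equation}
No smaller constant works for all $n$ and all matrix sizes.
\end{theorem}

For real numbers the best constant is $1/2$, and without the condition $\sum_i X_i=0$ it is $1$.

Finally, our rounding uses only the solution of the program and not the channel. It therefore yields a statement about non-signalling boxes, which is proven in Section~\ref{sec:boxes}. We call a bipartite non-signalling box with finite alphabets \emph{balanced} if Alice has two inputs and Bob's output is a uniformly distributed bit. Alice may have any number of outputs and Bob any number of inputs. For a balanced box $p$ and $v\in[0,1]$, let $p_v$ be obtained by flipping Bob's output with probability $(1-v)/2$.

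\begin{theorem}[Critical visibility]\label{thm:boxes}
For every balanced box $p$, the box $p_{2/\pi}$ is a limit of finite-dimensional quantum boxes. For every $v\in(2/\pi,1]$, there is a balanced box $p$ such that $p_v$ is not such a limit.
\end{theorem}

For comparison, the Popescu--Rohrlich box~\cite{PR} is balanced, and it is quantum exactly up to Tsirelson's value $v=1/\sqrt2$~\cite{Tsirelson}.

\section{Notation and basic statements}\label{sec:notation}

All systems are finite dimensional. Channels have input $A$, of dimension $d_A\geq2$, and output $B$. We write $\D(A)$ for the states and $\Herm(A)$ for the Hermitian operators on $A$, and $[n]=\{1,\dots,n\}$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $|K|=(K^*K)^{1/2}$. Tensor factors are identified by their labels, and we omit identity factors when no confusion can arise. An \emph{observable} is a Hermitian operator $T$ with $\|T\|_\infty\leq1$. It describes the measurement $\{(I+T)/2,(I-T)/2\}$, with outcomes $\pm1$.

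Let $\Psi$ be a Hermitian-preserving map from $A$ to $B$. Its unnormalised Choi operator is
\begin{equation*}
\Gamma_\Psi=\sum_{i,j}\ketbra{i}{j}_R\otimes\Psi(\ketbra ij),
\end{equation*}
where $R$ is a copy of $A$. Its diamond norm $\|\Psi\|_\diamond$ is the least constant $c$ such that $\|(\Psi\otimes\Id)(X)\|_1\leq c\|X\|_1$ for every reference system and every $X$. It equals the maximum of $\|(\Psi\otimes\Id_R)(\psi)\|_1$ over pure states $\psi$ on $AR$~\cite[Section~3.3]{Watrous}. For $\tau\in\Herm(B)$, we set $\cR_\tau(X)=\tr(X)\,\tau$. We do not require $\tau$ to be positive or normalised. We will use several times that
\begin{equation}\label{eq:replacer}
(\cR_\tau\otimes\Id_R)(\rho-\sigma)=0\qquad\text{whenever }\rho_R=\sigma_R .
\end{equation}

In an entanglement-assisted code, the parties share a state that does not depend on the message. The sender applies one of two channels to her share to produce the input $A$. The receiver measures $B$ together with his share $R$. The following description of the optimal bias is standard; see~\cite{HMSW} for classical channels and~\cite[Proposition~8]{HGNW} for the reduction to orthogonal states.

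\begin{proposition}\label{prop:operational}
The supremum of the bias over entanglement-assisted codes for $\Phi$ equals
\begin{equation}\label{eq:operational}
\sup_R\ \sup_{\substack{\rho,\sigma\in\D(AR)\\ \rho_R=\sigma_R}}\frac12\|(\Phi\otimes\Id_R)(\rho-\sigma)\|_1=\ec(\Phi).
\end{equation}
\end{proposition}

\begin{proof}
The two states of $AR$ prepared by a code have the same marginal on $R$. Conversely, every extension of a state on $R$ can be obtained from a fixed purification by a channel on the purifying system. By the Holevo--Helstrom theorem, the optimal bias is therefore the left-hand side of~\eqref{eq:operational}. This is at most $\ec(\Phi)$ because $\|\rho-\sigma\|_1\leq2$. For the reverse inequality, take $\rho\neq\sigma$ with $\rho_R=\sigma_R$. The Jordan decomposition gives $\rho-\sigma=\frac12\|\rho-\sigma\|_1(\rho'-\sigma')$ for states $\rho',\sigma'$, and these satisfy $\rho'_R=\sigma'_R$.
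\end{proof}

We now recall the first level of the hierarchy of~\cite[Section~5]{DFKR} for two messages, without the optional PPT constraints. With $R$ a copy of $A$, and after solving the normalisation constraint, it reads
\begin{equation}\label{eq:sdp}
\begin{aligned}
\SDP_1(\Phi)=\max\quad&\tr\bigl(\Gamma_\Phi W^{(0,0)}\bigr)+\tr\bigl(\Gamma_\Phi W^{(1,1)}\bigr)-1\\
\text{s.t.}\quad& W^{(i,j)}_{RB}\succeq0,\qquad \varrho_i\in\D(R),\\
& W^{(i,0)}+W^{(i,1)}=\varrho_i\otimes I_B,\\
& \tr_R W^{(0,j)}=\tr_R W^{(1,j)},\qquad i,j\in\{0,1\}.
\end{aligned}
\end{equation}
We need two other forms of this program. The first is essentially the non-signalling program of~\cite{WXD}. The second is its dual, which for classical channels is the radius formula of~\cite[Proposition~4]{HMSW}. We say that an observable $S$ on $BR$ is \emph{centred} for a state $\omega\in\D(R)$ if
\begin{equation}\label{eq:centred}
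\tr_R\bigl(S\,(I_B\otimes\omega)\bigr)=0 .
\end{equation}

\begin{lemma}\label{lem:forms}
Let $\Phi$ be a channel and $R$ a copy of $A$. There are a pure state $\psi$ on $AR$ and an observable $S$ on $BR$, centred for $\psi_R$, such that
\begin{equation}\label{eq:forms}
\SDP_1(\Phi)=\tr\bigl(S\,(\Phi\otimes\Id_R)(\psi)\bigr)=\min_{\tau\in\Herm(B)}\|\Phi-\cR_\tau\|_\diamond .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC$ be the compact convex set of $X\in\Herm(RB)$ such that $\pm X\preceq\varrho\otimes I_B$ for some $\varrho\in\D(R)$. We first claim that
\begin{equation}\label{eq:sdpX}
\SDP_1(\Phi)=\max\{\tr(\Gamma_\Phi X)\mid X\in\cC,\ \tr_RX=0\}.
\end{equation}
A feasible point of~\eqref{eq:sdp} gives the feasible point $X=\frac12\sum_{i,j}(-1)^{i+j}W^{(i,j)}$ of~\eqref{eq:sdpX}, with $\varrho=\frac12(\varrho_0+\varrho_1)$. Conversely, a feasible $X$ gives $W^{(i,j)}=\frac12(\varrho\otimes I_B+(-1)^{i+j}X)$. Both maps preserve the objective value, since $\tr(\Gamma_\Phi(\varrho\otimes I_B))=1$ for every state $\varrho$.

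The elements of $\cC$ are exactly the operators $X=\varrho^{1/2}S\varrho^{1/2}$ with $\varrho\in\D(R)$ and $S$ an observable. Let $\ket{\psi}=\sum_i\ket i_A\otimes\varrho^{1/2}\ket i_R$, so that $\psi_R=\varrho$. Then $\tr_RX=0$ if and only if $S$ is centred for $\psi_R$. Moreover, for every Hermitian-preserving $\Psi$,
\begin{equation}\label{eq:pairing}
\tr(\Gamma_\Psi X)=\tr\bigl(S\,(\Psi\otimes\Id_R)(\psi)\bigr).
\end{equation}
An optimal point of~\eqref{eq:sdpX} thus gives the first equality in~\eqref{eq:forms}.

Every pure state on $AR$ has the form above up to a unitary on $R$, so~\eqref{eq:pairing} also shows that $\max_{X\in\cC}\tr(\Gamma_\Psi X)=\|\Psi\|_\diamond$. Since $\Gamma_{\cR_\tau}=I_R\otimes\tau$,
\begin{equation*}
\SDP_1(\Phi)=\max_{X\in\cC}\ \inf_{\tau}\ \tr\bigl((\Gamma_\Phi-I_R\otimes\tau)X\bigr)\overset{(a)}{=}\inf_\tau\|\Phi-\cR_\tau\|_\diamond,
\end{equation*}
where $(a)$ is the minimax theorem for a bi-affine function on two convex sets, one of which is compact~\cite{Sion}. The infimum is attained because $\|\Phi-\cR_\tau\|_\diamond\geq\|\tau\|_1-1$.
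\end{proof}

The factor $1/2$ mentioned in the introduction follows at once, for all quantum channels. Indeed, fix $\gamma\in\D(A)$ and take $\sigma=\gamma\otimes\rho_R$ in~\eqref{eq:operational}. Maximising over $\rho$ gives $\ec(\Phi)\geq\frac12\|\Phi-\cR_{\Phi(\gamma)}\|_\diamond\geq\frac12\SDP_1(\Phi)$.

\section{Rounding the first level to an entanglement-assisted code}\label{sec:rounding}

In this section, we prove Theorem~\ref{thm:rounding}. The receiver has a good test $U_0$ for the message $0$ and a good test $U_1$ for the message $1$, but he does not know which one to apply. Choosing one at random loses a factor $2$. We arrange for the two tests to behave like freely independent reflections, and we let him measure an approximation of $\sign(U_0+U_1)$.

Several ingredients have precedents. Transmitting one of many shared copies of a state is the idea of position-based coding~\cite{AJW}. Conjugation by a Fourier matrix is known to make independent random diagonal matrices asymptotically free~\cite{TCSV,AndersonFarrell}. We need a quantitative version with operator-valued entries, and we prove it by recording which registers have been disturbed, as in the compressed oracle technique~\cite{Zhandry}. Applying a polynomial approximation of the sign function through two reflections is familiar from quantum algorithms~\cite{GSLW}.

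We use a slightly more general setting than Theorem~\ref{thm:rounding} requires, as it will be needed in Section~\ref{sec:boxes}. Let $B$ and $R$ be arbitrary systems. For $b\in\{0,1\}$, let $\omega_b\in\D(R)$ and let $S_b$ be an observable on $BR$ that is centred for $\omega_b$. Fix $N\geq1$. A \emph{slot} is a pair $x=(b,j)\in\{0,1\}\times[N]$, and each slot carries a copy $R_x$ of $R$. The pointer is a system $C=\C^N$ with two orthonormal bases $\{e_{0,j}\}_{j\in[N]}$ and $\{e_{1,j}\}_{j\in[N]}$ such that
\begin{equation}\label{eq:mub}
|\langle e_{0,j},e_{1,k}\rangle|=N^{-1/2}\qquad\text{for all }j,k\in[N].
\end{equation}
The computational and Fourier bases are an example. We write $\mathbf R$ for the system consisting of $C$ and all the $R_x$.

For an operator $T$ on $B\mathbf R$ and a slot $x$, we define the operator $\cE_x(T)$ on $BR_x\cong BR$ by
\begin{equation}\label{eq:condexp}
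\cE_x(T)=\tr_{\mathbf R\setminus R_x}\Bigl[T\,\Bigl(e_xe_x^*\otimes\bigotimes_{(a,k)\neq x}(\omega_a)_{R_{a,k}}\Bigr)\Bigr].
\end{equation}
It describes the action of $T$ when the pointer indicates $x$ and the other slots are in their default states. The two tests are
\begin{equation}\label{eq:tests}
U_b=\sum_{j=1}^Ne_{b,j}e_{b,j}^*\otimes(S_b)_{BR_{b,j}},\qquad b\in\{0,1\}.
\end{equation}
For $\ell\geq1$, let $Q_\ell=U_0U_1U_0\cdots+U_1U_0U_1\cdots$ be the sum of the two alternating products with $\ell$ factors.

\begin{lemma}[Alternating products]\label{lem:words}
For every slot $x=(b,j)$, we have $\cE_x(Q_1)=S_b$ and
\begin{equation*}
\|\cE_x(Q_\ell)\|_\infty\leq\frac{\ell^2}{2\sqrt N}\qquad\text{for all }\ell\geq2 .
\end{equation*}
\end{lemma}

\begin{proof}
By~\eqref{eq:tests}, we have $\cE_x(U_b)=S_b$. We also have $\cE_x(U_{1-b})=0$, because $S_{1-b}$ is centred. This proves the first statement.

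For each slot $y=(a,k)\neq x$, purify $\omega_a$ by a unit vector $\Omega_y$ on $R_yR'_y$. Let $V$ be the isometry, defined on $BR_x$, that appends $e_x$ and all the vectors $\Omega_y$. Then
\begin{equation}\label{eq:V}
\cE_x(T)=V^*TV,\qquad U_bV=VS_b .
\end{equation}
For a set $Y$ of slots containing $x$, and for $a\in\{0,1\}$, define the projectors
\begin{equation*}
\Pi_Y=\bigotimes_{y\in Y\setminus\{x\}}(I-\Omega_y\Omega_y^*)\otimes\bigotimes_{y\notin Y}\Omega_y\Omega_y^*,\qquad
P_{a,Y}=\sum_{k:\,(a,k)\in Y}e_{a,k}e_{a,k}^* .
\end{equation*}
The projectors $\Pi_Y$ are mutually orthogonal and act trivially on $B$, $C$ and $R_x$. We think of $Y$ as the set of occupied slots, with $x$ always counted as occupied. For $s\geq1$, let
\begin{equation*}
\Pi_s=\sum_{|Y|=s}\Pi_Y,\qquad G_{a,s}=\sum_{|Y|=s}P_{a,Y}\otimes\Pi_Y .
\end{equation*}
Thus $G_{a,s}\preceq\Pi_s$ is the projector expressing that $s$ slots are occupied and that the pointer, read in basis $a$, indicates one of them. In particular, $VV^*=G_{b,1}$.

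We make two observations. First, the pointer can hardly indicate an occupied slot in both bases. If $Y$ contains $n_a$ slots of the form $(a,k)$, then~\eqref{eq:mub} gives $\|P_{0,Y}P_{1,Y}\|_2^2=n_0n_1/N$. Hence
\begin{equation}\label{eq:uncertainty}
\|G_{0,s}G_{1,s}\|_\infty\leq\frac{s}{2\sqrt N}.
\end{equation}
Second, $U_a$ maps the range of $\Pi_s-G_{a,s}$ into the range of $G_{a,s+1}$. Indeed, the former is spanned by the ranges of $e_ye_y^*\otimes\Pi_Y$ with $|Y|=s$ and $y=(a,k)\notin Y$. On such a range, $U_a$ acts as $S_a$ on $BR_y$. As $S_a$ is centred, the operator $\Omega_y^*S_a\Omega_y$ on $B$ vanishes. The image therefore lies in the range of $e_ye_y^*\otimes\Pi_{Y\cup\{y\}}$.

Since $G_{1-a,s}=\Pi_sG_{1-a,s}$ and $\|U_a\|_\infty\leq1$, the two observations give
\begin{equation}\label{eq:step}
\|(I-G_{a,s+1})\,U_a\,G_{1-a,s}\|_\infty=\|(I-G_{a,s+1})\,U_a\,G_{a,s}G_{1-a,s}\|_\infty\leq\frac{s}{2\sqrt N}.
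\end{equation}
Let $a_r=b+r\bmod2$, and define $M_0=I$ and $M_r=U_{a_r}M_{r-1}$. Set $\delta_r=\|(I-G_{a_r,r+1})M_rV\|_\infty$, so that $\delta_0=0$. Inserting $I=G_{a_{r-1},r}+(I-G_{a_{r-1},r})$ between $U_{a_r}$ and $M_{r-1}$ and using~\eqref{eq:step}, we get $\delta_r\leq\delta_{r-1}+r/(2\sqrt N)$. For $r\geq1$ we have $V^*G_{a_r,r+1}=0$, and so
\begin{equation*}
\|V^*M_rV\|_\infty\leq\delta_r\leq\frac{r(r+1)}{4\sqrt N}.
\end{equation*}
Finally, $Q_\ell=M_\ell+M_{\ell-1}U_b$. For $\ell\geq2$, it follows from~\eqref{eq:V} that
\begin{equation*}
\|\cE_x(Q_\ell)\|_\infty\leq\frac{\ell(\ell+1)+(\ell-1)\ell}{4\sqrt N}=\frac{\ell^2}{2\sqrt N}.\qedhere
\end{equation*}
\end{proof}

By Lemma~\ref{lem:words}, adding multiples of $Q_\ell$ with $\ell\geq2$ to a decoder has almost no effect on its statistics when $N$ is large. We use these terms to reduce the operator norm of the decoder.

\begin{lemma}[One decoder for both bases]\label{lem:decoder}
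There is an observable $T$ on $B\mathbf R$ such that, for every slot $(b,j)$,
\begin{equation}\label{eq:decoder}
\Bigl\|\cE_{b,j}(T)-\frac2\pi S_b\Bigr\|_\infty\leq N^{-1/6}.
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $S_0^2=S_1^2=I$. Then $U_0^2=U_1^2=I$. With $Q_0=2I$, this gives
\begin{equation*}
(U_0+U_1)\,Q_\ell=Q_{\ell+1}+Q_{\ell-1}\qquad\text{for }\ell\geq1 .
\end{equation*}
This is the Chebyshev recurrence, so $Q_\ell=2\cos(\ell\Theta)$ with $\Theta=\arccos\bigl((U_0+U_1)/2\bigr)$. For an integer $L\geq1$, consider the Fej\'er mean of the square wave $\theta\mapsto\sign(\cos\theta)$:
\begin{equation*}
f_L(\theta)=\frac4\pi\sum_{\substack{1\leq\ell<L\\ \ell\text{ odd}}}c_\ell\cos(\ell\theta),\qquad c_\ell=\frac{(-1)^{(\ell-1)/2}}{\ell}\Bigl(1-\frac\ell L\Bigr).
\end{equation*}
It is the convolution of the square wave with a probability density, so $|f_L|\leq1$. Therefore
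\begin{equation*}
T=f_L(\Theta)=\frac2\pi\sum_{\substack{1\leq\ell<L\\ \ell\text{ odd}}}c_\ell\,Q_\ell
\end{equation*}
is an observable. The odd positive integers below $L$ sum to at most $L^2/4$, so Lemma~\ref{lem:words} gives
\begin{equation*}
\Bigl\|\cE_{b,j}(T)-\frac2\pi S_b\Bigr\|_\infty\leq\frac2\pi\Bigl(\frac1L+\frac{L^2}{8\sqrt N}\Bigr).
\end{equation*}
For $L=\lceil N^{1/6}\rceil\leq2N^{1/6}$, the right-hand side is at most $\frac3\pi N^{-1/6}$.

In the general case, add a qubit to $R$, replace $\omega_b$ by $\omega_b\otimes\proj0$, and replace $S_b$ by
\begin{equation*}
\widetilde S_b=\begin{pmatrix}S_b&(I-S_b^2)^{1/2}\\(I-S_b^2)^{1/2}&-S_b\end{pmatrix}.
\end{equation*}
This observable is centred for the new state and squares to the identity. Let $\widetilde T$ be the observable constructed above, and let $T$ be its compression to the subspace where all the added qubits are in the state $\ket0$. Then $\cE_{b,j}(T)-\frac2\pi S_b$ is a compression of $\cE_{b,j}(\widetilde T)-\frac2\pi\widetilde S_b$, which proves~\eqref{eq:decoder}.
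\end{proof}

We can now construct the code.

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Let $v=\SDP_1(\Phi)$. Take $\psi$, $S$ and an optimal $\tau$ from Lemma~\ref{lem:forms}, and set $\Psi=\Phi-\cR_\tau$. By~\eqref{eq:replacer}, we may replace $\Phi$ by $\Psi$ in~\eqref{eq:complete}. Hence $\ec(\Phi)\leq\|\Psi\|_\diamond=v$.

For the lower bound, let $T$ be given by Lemma~\ref{lem:decoder} for $\omega_0=\omega_1=\psi_R$ and $S_b=(-1)^bS$. The parties share a copy of $\psi$ on $A_xR_x$ for each of the $2N$ slots $x$, and the state $N^{-1/2}\sum_j\ket j_{C'}\ket j_C$. The receiver holds $\mathbf R$, and the Schmidt rank is at most $Nd_A^{2N}$. To send $b$, the sender measures $C'$ in the complex conjugate of the basis $\{e_{b,j}\}_j$. The outcome $j$ is uniform and leaves $C$ in the state $e_{b,j}$. She then feeds $A_{b,j}$ into the channel. The state of the channel input and the receiver's share is
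\begin{equation*}
\rho_b=\frac1N\sum_{j=1}^Ne_{b,j}e_{b,j}^*\otimes\psi_{AR_{b,j}}\otimes\bigotimes_{y\neq(b,j)}\psi_{R_y}.
\end{equation*}
Its marginal on $\mathbf R$ is $(I_C/N)\otimes\psi_R^{\otimes2N}$ for both values of $b$. The receiver measures $T$ and interprets the outcome $(-1)^b$ as the message $b$.

Let $\Delta=(\Psi\otimes\Id_R)(\psi)$. Then $\|\Delta\|_1\leq v$, and $\tr(S\Delta)=v$ because $S$ is centred. The bias of the code is
\begin{align*}
\frac12\tr\bigl(T\,(\Phi\otimes\Id_{\mathbf R})(\rho_0-\rho_1)\bigr)
&\overset{(a)}{=}\frac12\tr\bigl(T\,(\Psi\otimes\Id_{\mathbf R})(\rho_0-\rho_1)\bigr)\\
&\overset{(b)}{=}\frac1{2N}\sum_{b,j}(-1)^b\tr\bigl(\cE_{b,j}(T)\,\Delta\bigr)\\
&\overset{(c)}{\geq}\frac2\pi\tr(S\Delta)-N^{-1/6}\|\Delta\|_1\ \geq\ \Bigl(\frac2\pi-N^{-1/6}\Bigr)v,
\end{align*}
where $(a)$ follows from~\eqref{eq:replacer}, $(b)$ from~\eqref{eq:condexp} and $(c)$ from~\eqref{eq:decoder}. Letting $N\to\infty$ and using Proposition~\ref{prop:operational} gives the lower bound in~\eqref{eq:main}.
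\end{proof}

\begin{remark}\label{rem:algorithm}
Suppose that the entries of $\Gamma_\Phi$ have rational real and imaginary parts, of total binary length $\beta$. The diamond norm is computable to $k$ bits in time polynomial in $k$ and the input length~\cite{WatrousSDP}, and the minimum in~\eqref{eq:forms} can be restricted to $\|\tau\|_1\leq2$. The ellipsoid method thus computes $\SDP_1(\Phi)$ to $k$ bits in time $\mathrm{poly}(\beta,k)$. If $\Phi$ vanishes on traceless matrices, then $\SDP_1(\Phi)=\ec(\Phi)=0$. Otherwise, evaluating $\Phi$ on the standard basis of traceless Hermitian matrices shows that $\SDP_1(\Phi)\geq\etr(\Phi)\geq2^{-\mathrm{poly}(\beta)}$. Approximating $\frac2\pi\SDP_1(\Phi)$ from below therefore gives, for every fixed $\varepsilon>0$ and in polynomial time, a number between $(2/\pi-\varepsilon)\,\ec(\Phi)$ and $\ec(\Phi)$.
\end{remark}

\section{Optimality of the constant for classical channels}\label{sec:optimal}

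In this section, we prove Theorems~\ref{thm:optimal} and~\ref{thm:signs}. The trace norm is convex, so Jensen's inequality does not directly bound its expectation from above. We first express it through log-determinants, by Coulson's formula~\cite{Coulson}: for every Hermitian matrix $X$,
\begin{equation}\label{eq:coulson}
\|X\|_1=\frac2\pi\int_0^\infty\log\bigl|\det(I+\ii X/t)\bigr|\,dt .
\end{equation}
This follows by applying $\int_0^\infty\log(1+\lambda^2/t^2)\,dt=\pi|\lambda|$ to each eigenvalue $\lambda$. We then use that a Hermitian log-determinant is concave along positive semidefinite directions as long as the determinant does not vanish. This reflects the real stability of determinantal polynomials, which is used for instance in~\cite{MSS}. Related extremal properties of the free limit, for low moments of random subframes, appear in~\cite{HZG}.

\begin{lemma}[A determinant inequality]\label{lem:det}
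Let $P_1,\dots,P_n$ be positive semidefinite matrices with $\sum_iP_i=I$, and write $P(z)=\sum_iz_iP_i$. Let $K$ be an invertible matrix of the same size. If $z$ is uniform in $\{0,1\}^n$, then, with the convention $\log0=-\infty$,
\begin{equation}\label{eq:det}
\E\log\bigl|\det\bigl(I+P(z)(K-I)\bigr)\bigr|\ \leq\ \log\det\frac{I+|K|}{2}.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in[0,1]^n$, write $P=P(z)$, so that $0\preceq P\preceq I$, and set
\begin{equation*}
F_K(z)=\det\bigl(I+P(K-I)\bigr)=\det\bigl(I-P+P^{1/2}KP^{1/2}\bigr).
\end{equation*}

Suppose first that $K$ is positive definite. The second expression shows that $F_K>0$ on $[0,1]^n$. Let $H=K-I$. The matrix
\begin{equation*}
G=H(I+PH)^{-1}=(I+HP)^{-1}H
\end{equation*}
is Hermitian. Differentiating with respect to $z_i$ gives $\partial_i\log F_K=\tr(P_iG)$ and $\partial_iG=-GP_iG$. Therefore
\begin{equation*}
\partial_i^2\log F_K=-\tr(P_iGP_iG)=-\bigl\|P_i^{1/2}GP_i^{1/2}\bigr\|_2^2\leq0 .
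\end{equation*}
So $\log F_K$ is concave in each coordinate separately. As the coordinates of $z$ are independent, we can apply Jensen's inequality to them one at a time. We obtain $\E\log F_K(z)\leq\log F_K(\frac12,\dots,\frac12)$, which is~\eqref{eq:det}.

For general $K$, take the polar decomposition $K=U|K|$ and form the rectangular matrices
\begin{equation*}
M_1=\begin{pmatrix}(I-P)^{1/2}&P^{1/2}U|K|^{1/2}\end{pmatrix},\qquad
M_2=\begin{pmatrix}(I-P)^{1/2}&P^{1/2}|K|^{1/2}\end{pmatrix}.
\end{equation*}
Then $F_K(z)=\det(M_1M_2^*)$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation*}
|F_K(z)|^2\leq\det(M_1M_1^*)\det(M_2M_2^*)=F_{U|K|U^*}(z)\,F_{|K|}(z).
\end{equation*}
The matrices $U|K|U^*$ and $|K|$ are positive definite and have the same spectrum. Applying the first case to both of them proves the lemma.
\end{proof}

To use the lemma, we place the positive and negative parts of the $X_i$ in two separate blocks. The condition $\sum_iX_i=0$ gives both blocks the same normalisation, and the relevant matrix $K$ then splits into $2\times2$ matrices.

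\begin{proof}[Proof of inequality~\eqref{eq:signs}]
Replacing $X_i$ by $\left(\begin{smallmatrix}0&X_i\\X_i^*&0\end{smallmatrix}\right)$ doubles both sides, so we may assume that the $X_i$ are Hermitian. Write $X_i=X_i^+-X_i^-$ for the Jordan decomposition. Since $\sum_iX_i=0$, we can define
\begin{equation*}
\omega=\sum_iX_i^+=\sum_iX_i^-,\qquad\text{and then}\qquad\tr\omega=\frac12\sum_i\|X_i\|_1 .
\end{equation*}
All the $X_i^\pm$ are supported on the support of $\omega$. We restrict to this subspace, so that $\omega$ is invertible. Let
\begin{equation*}
P_i=\begin{pmatrix}\omega^{-1/2}X_i^+\omega^{-1/2}&0\\0&\omega^{-1/2}X_i^-\omega^{-1/2}\end{pmatrix},\qquad
V_\pm=\begin{pmatrix}\omega^{1/2}\\ \pm\omega^{1/2}\end{pmatrix},\qquad
K_t=I+\frac{\ii}{t}V_+V_-^*
\end{equation*}
for $t>0$. The $P_i$ are positive semidefinite and sum to the identity. With $X(z)=\sum_iz_iX_i$, we have $V_-^*P(z)V_+=X(z)$. Sylvester's determinant identity then gives
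\begin{equation}\label{eq:linearise}
\det\bigl(I+P(z)(K_t-I)\bigr)=\det\bigl(I+\ii X(z)/t\bigr).
\end{equation}

In an eigenbasis of $\omega$, the matrix $K_t$ is the direct sum, over the eigenvalues $\lambda$ of $\omega$ counted with multiplicity, of the matrices
\begin{equation*}
\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{\ii\lambda}{t}\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\end{equation*}
Such a matrix has determinant $1$ and squared Frobenius norm $2+4\lambda^2/t^2$. Its singular values therefore satisfy $s_1s_2=1$ and $s_1+s_2=2\sqrt{1+\lambda^2/t^2}$. In particular, $K_t$ is invertible, and Lemma~\ref{lem:det} together with~\eqref{eq:linearise} yields
\begin{equation}\label{eq:pointwise}
\E\log\bigl|\det\bigl(I+\ii X(z)/t\bigr)\bigr|\leq\sum_\lambda\log\frac{1+\sqrt{1+\lambda^2/t^2}}{2}.
\end{equation}
For $\lambda>0$, we have
\begin{equation*}
\int_0^\infty\log\frac{1+\sqrt{1+\lambda^2/t^2}}{2}\,dt=\Bigl[\,t\log\frac{t+\sqrt{t^2+\lambda^2}}{2t}+t-\sqrt{t^2+\lambda^2}\,\Bigr]_0^\infty=\lambda .
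\end{equation*}
Integrating~\eqref{eq:pointwise} over $t$ and using~\eqref{eq:coulson}, we conclude that
\begin{equation}\label{eq:subset}
\E\|X(z)\|_1\leq\frac2\pi\tr\omega=\frac1\pi\sum_i\|X_i\|_1 .
\end{equation}
Finally, the signs $\varepsilon_i=2z_i-1$ satisfy $\sum_i\varepsilon_iX_i=2X(z)$, so~\eqref{eq:subset} is equivalent to~\eqref{eq:signs}.
\end{proof}

It remains to pass from uniformly random subsets to subsets of size exactly $n/2$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, and of the sharpness in Theorem~\ref{thm:signs}]
Let $\mu=\binom{n}{n/2}^{-1}$. For a subset $Z\subseteq[n]$ of size $n/2$, the transition probability $\W_n(Z|i)$ equals $2\mu$ if $i\in Z$ and $0$ otherwise. As a quantum channel,
\begin{equation*}
\W_n(X)=2\mu\sum_{|Z|=n/2}\ \sum_{i\in Z}\bra iX\ket i\,\proj Z .
\end{equation*}
For every $\tau\in\Herm(B)$,
\begin{equation*}
\|\W_n-\cR_\tau\|_\diamond\geq\frac1n\sum_{i=1}^n\|\W_n(\proj i)-\tau\|_1\geq\sum_{|Z|=n/2}\frac{|2\mu-\bra Z\tau\ket Z|+|\bra Z\tau\ket Z|}{2}\geq1 .
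\end{equation*}
Equality holds for $\tau=0$, so $\SDP_1(\W_n)=1$ by Lemma~\ref{lem:forms}. Theorem~\ref{thm:rounding} now gives $\ec(\W_n)\geq2/\pi$.

For the upper bound, let $\rho,\sigma\in\D(AR)$ with $\rho_R=\sigma_R$, and set $X_i=\bra i_A(\rho-\sigma)\ket i_A$. Then $\sum_iX_i=0$. Dephasing $A$ does not increase the trace norm, so $\sum_i\|X_i\|_1\leq\|\rho-\sigma\|_1$. Write $X_Z=\sum_{i\in Z}X_i$, and let $g(m)$ be the average of $\|X_Z\|_1$ over the subsets $Z$ of size $m$. Then
\begin{equation}\label{eq:output}
\|(\W_n\otimes\Id_R)(\rho-\sigma)\|_1=2g(n/2).
\end{equation}
Let $m\leq n/2$, and let $Z'$ be a uniform subset of size $m$ of a uniform set $Z$ of size $n/2$. Then $\E[X_{Z'}\mid Z]=\frac{2m}{n}X_Z$, so $g(m)\geq\frac{2m}{n}g(n/2)$ by convexity of the norm. Moreover, $g(n-m)=g(m)$ because $X_{[n]\setminus Z}=-X_Z$. Thus $g(m)\geq(1-|2m-n|/n)\,g(n/2)$ for all $0\leq m\leq n$. For $z$ uniform in $\{0,1\}^n$, the weight $m=\sum_iz_i$ satisfies $\E|2m-n|\leq\sqrt n$. Therefore
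\begin{equation*}
(1-n^{-1/2})\,g(n/2)\leq\E\,g(m)=\E\|X(z)\|_1\leq\frac1\pi\|\rho-\sigma\|_1,
\end{equation*}
where the last step uses~\eqref{eq:subset}. Together with~\eqref{eq:output}, this proves~\eqref{eq:optimal}. The statement about the infimum follows from Theorem~\ref{thm:rounding} by letting $n\to\infty$.

If~\eqref{eq:signs} always held with a constant $c$ in place of $2/\pi$, the same argument would give $2/\pi\leq\ec(\W_n)\leq c/(1-n^{-1/2})$ for all even $n$. Hence $c\geq2/\pi$.
\end{proof}

\subsection{Comparison with the Unassisted and Doeblin Coefficients}

Another efficiently computable upper bound on $\ec(\Phi)$ is $1-\alpha(\Phi)$~\cite[Proposition~30]{GHNW}, where
\begin{equation*}
\alpha(\Phi)=\max\{\tr\tau\mid\tau\in\Herm(B),\ I_R\otimes\tau\preceq\Gamma_\Phi\}
\end{equation*}
is the quantum Doeblin coefficient~\cite{Hirche,GHNW}. The following elementary consequences of Lemma~\ref{lem:forms} show that no universal constant is possible in Theorem~\ref{thm:rounding} if $\ec$ is replaced by $\etr$, or if $\SDP_1$ is replaced by $1-\alpha$. They also account for two numerical observations of~\cite{DFKR}, where the first level improved on the Doeblin bound and was exact on single-qubit channels.

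\begin{proposition}\label{prop:comparison}
\leavevmode
\begin{enumerate}
\item For the channel $\Phi(X)=(\tr(X)I+X^T)/(d+1)$ in dimension $d\geq2$, we have $\etr(\Phi)=\frac1{d+1}$ and $\SDP_1(\Phi)\geq\frac{d-1}{d+1}$.
\item Every channel satisfies $\SDP_1(\Phi)\leq1-\alpha(\Phi)$. For each $d\geq3$, there is a classical channel with $\alpha(\Phi)=0$ and $\ec(\Phi)\leq\frac1{d-1}$.
\item Every channel with qubit input and qubit output satisfies $\etr(\Phi)=\ec(\Phi)=\SDP_1(\Phi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, the channel acts on traceless matrices as $X\mapsto X^T/(d+1)$, which gives $\etr(\Phi)$. Let $\Pi_\pm$ be the projectors onto the symmetric and antisymmetric subspaces of $RB$, so that $\Gamma_\Phi=2\Pi_+/(d+1)$ and $\tr_R\Pi_\pm=\frac{d\pm1}{2}I$. The operator $\frac1d\bigl(\frac{d-1}{d+1}\Pi_+-\Pi_-\bigr)$ is then feasible in~\eqref{eq:sdpX}, with value $\frac{d-1}{d+1}$.

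For item 2, suppose that $I_R\otimes\tau\preceq\Gamma_\Phi$. The map $\Phi-\cR_\tau$ is completely positive and multiplies the trace by $1-\tr\tau$, so its diamond norm is $1-\tr\tau$. Now apply Lemma~\ref{lem:forms}. For the example, take the channel that maps $i\in[d]$ to a uniform element of $[d]\setminus\{i\}$, for which $\alpha(\Phi)=0$~\cite[Section~4.1]{DFKR}. With $\tau=I/(d-1)$, the map $\Phi-\cR_\tau$ is $-1/(d-1)$ times the completely dephasing channel.

For item 3, let $\sigma_0=I$ and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. After composing with unitary channels, we may assume that $\Phi(\sigma_i)=\lambda_i\sigma_i$ with real $\lambda_i$ for $i\in[3]$. Then $\etr(\Phi)=\max_i|\lambda_i|$. For $\tau=(\Phi(I)-I)/2$, the map $\Phi-\cR_\tau$ is diagonal in the Pauli basis. It therefore has the form $X\mapsto\sum_{a=0}^3q_a\sigma_aX\sigma_a$ with real $q_a$, where $\lambda_i=q_0+q_i-q_j-q_k$ for $\{i,j,k\}=[3]$. Since $\sum_a\sigma_aX\sigma_a=\cR_{2I}(X)$, Lemma~\ref{lem:forms} gives $\SDP_1(\Phi)\leq\min_{c\in\mathbb R}\sum_a|q_a-c|$. This minimum is the sum of the two largest $q_a$ minus the sum of the two smallest, which is $\max_i|\lambda_i|$. We conclude because $\etr\leq\ec\leq\SDP_1$.
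\end{proof}

\section{Critical visibility of balanced non-signalling boxes}\label{sec:boxes}

In this section, we deduce Theorem~\ref{thm:boxes}. Alice has input $b\in\{0,1\}$ and output $x\in\mathcal X$, and Bob has input $y\in\mathcal Y$ and output $s\in\{\pm1\}$. The balanced boxes are exactly those of the form
\begin{equation}\label{eq:box}
p(x,s\,|\,b,y)=q_b(x)\,\frac{1+s\,m_b(x,y)}{2},\qquad\sum_xq_b(x)\,m_b(x,y)=0\quad\text{for all }b,y,
\end{equation}
where $q_0,q_1$ are probability distributions and $|m_b(x,y)|\leq1$. The box $p_v$ is obtained by multiplying $m_0$ and $m_1$ by $v$.

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Take $B=\C^{\mathcal Y}$, $R=\C^{\mathcal X}$ and
\begin{equation*}
\omega_b=\sum_xq_b(x)\proj x,\qquad S_b=\sum_{x,y}m_b(x,y)\,\proj y\otimes\proj x .
\end{equation*}
By~\eqref{eq:box}, the observable $S_b$ is centred for $\omega_b$. Let $T$ be given by Lemma~\ref{lem:decoder}. The parties share a maximally entangled pointer and, for each slot $(b,j)$, an independent sample from $q_b$. Bob stores his copy of this sample in $R_{b,j}$. On input $b$, Alice measures her half of the pointer as in the proof of Theorem~\ref{thm:rounding}, obtains $j$, and outputs the sample of the slot $(b,j)$. On input $y$, Bob prepares $B$ in the state $\ket y$ and measures $T$. This quantum strategy produces $(x,s)$ with probability $q_b(x)(1+s\,m'_b(x,y))/2$, where
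\begin{equation*}
m'_b(x,y)=\frac1N\sum_{j=1}^N\bra{y,x}\cE_{b,j}(T)\ket{y,x}.
\end{equation*}
By~\eqref{eq:decoder}, we have $|m'_b(x,y)-\frac2\pi m_b(x,y)|\leq N^{-1/6}$. These boxes thus converge to $p_{2/\pi}$ as $N\to\infty$.

For the second statement, let $n$ be even, let $\mathcal X=[n]$, and let $\mathcal Y$ consist of the subsets of $[n]$ of size $n/2$. Take $q_0$ and $q_1$ uniform. Set $m_b(i,Z)=(-1)^b$ if $i\in Z$ and $m_b(i,Z)=-(-1)^b$ otherwise. This defines a balanced box $p$. Any non-signalling box with these alphabets can be used as a code for $\W_n$. Alice inputs the message and sends her output through the channel. Bob inputs the channel output and uses $s$ as his guess for $(-1)^b$. The bias is a continuous function of the box. It equals $v$ for $p_v$, since the channel output always contains the channel input. For a finite-dimensional quantum box, it is at most $\ec(\W_n)$ by Proposition~\ref{prop:operational}. If $v>2/\pi$, then $v>\ec(\W_n)$ for large $n$ by Theorem~\ref{thm:optimal}, and so $p_v$ is not a limit of such boxes.
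\end{proof}

\begin{thebibliography}{99}

\bibitem{AndersonFarrell}
G.~W. Anderson and B.~Farrell.
Asymptotically liberating sequences of random unitary matrices.
\emph{Advances in Mathematics}, 255, 2014.

\bibitem{AJW}
A.~Anshu, R.~Jain, and N.~A. Warsi.
Building blocks for communication over noisy quantum networks.
\emph{IEEE Transactions on Information Theory}, 65(2), 2019.

\bibitem{BarmanFawzi}
S.~Barman and O.~Fawzi.
Algorithmic aspects of optimal channel coding.
\emph{IEEE Transactions on Information Theory}, 64(2), 2018.

\bibitem{BFS}
M.~Berta, O.~Fawzi, and V.~B. Scholz.
Quantum bilinear optimization.
\emph{SIAM Journal on Optimization}, 26(3), 2016. arXiv:1506.08810.

\bibitem{Coulson}
C.~A. Coulson.
On the calculation of the energy in unsaturated hydrocarbon molecules.
\emph{Proceedings of the Cambridge Philosophical Society}, 36, 1940.

\bibitem{DFKR}
I.~Delsol, O.~Fawzi, J.~Kochanowski, and A.~Ramachandran.
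Computational aspects of the trace norm contraction coefficient.
arXiv:2507.16737, 2025.

\bibitem{GHNW}
I.~George, C.~Hirche, T.~Nuradha, and M.~M. Wilde.
Quantum Doeblin coefficients: interpretations and applications.
arXiv:2503.22823, 2025.

\bibitem{GSLW}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe.
Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics.
In \emph{Proceedings of STOC}, 2019.

\bibitem{HZG}
M.~Haikin, R.~Zamir, and M.~Gavish.
Frame moments and Welch bound with erasures.
In \emph{Proceedings of ISIT}, 2018.

\bibitem{HMSW}
B.~Hemenway, C.~A. Miller, Y.~Shi, and M.~Wootters.
On optimal entanglement assisted one-shot classical communication.
arXiv:1201.1521, 2012.

\bibitem{Hirche}
C.~Hirche.
Quantum Doeblin coefficients: a simple upper bound on contraction coefficients.
In \emph{Proceedings of ISIT}, 2024.

\bibitem{HGNW}
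C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde.
Conditional contraction coefficients and their applications to quantum networks.
arXiv:2608.27171, 2026.

\bibitem{LeungMatthews}
D.~Leung and W.~Matthews.
On the power of PPT-preserving and non-signalling codes.
\emph{IEEE Transactions on Information Theory}, 61(8), 2015. arXiv:1406.7142.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1), 2015.

\bibitem{OufkirBerta}
A.~Oufkir and M.~Berta.
Quantum channel coding: approximation algorithms and strong converse exponents.
arXiv:2410.21124, 2024.

\bibitem{PR}
S.~Popescu and D.~Rohrlich.
Quantum nonlocality as an axiom.
\emph{Foundations of Physics}, 24(3), 1994.

\bibitem{Prevedel}
R.~Prevedel, Y.~Lu, W.~Matthews, R.~Kaltenbaek, and K.~J. Resch.
Entanglement-enhanced classical communication over a noisy classical channel.
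\emph{Physical Review Letters}, 106:110505, 2011.

\bibitem{Sion}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem{TaTran}
H.~Ta and H.~A. Tran.
A sum-of-squares hierarchy with quadratic convergence for quantum channel coding.
arXiv:2609.09629, 2026.

\bibitem{Tsirelson}
B.~S. Tsirelson.
Quantum generalizations of Bell's inequality.
\emph{Letters in Mathematical Physics}, 4(2), 1980.

\bibitem{TCSV}
A.~M. Tulino, G.~Caire, S.~Shamai, and S.~Verd\'u.
Capacity of channels with frequency-selective and time-selective fading.
\emph{IEEE Transactions on Information Theory}, 56(3), 2010.

\bibitem{WXD}
X.~Wang, W.~Xie, and R.~Duan.
Semidefinite programming strong converse bounds for classical capacity.
\emph{IEEE Transactions on Information Theory}, 64(1), 2018.

\bibitem{WatrousSDP}
J.~Watrous.
Semidefinite programs for completely bounded norms.
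\emph{Theory of Computing}, 5, 2009.

\bibitem{Watrous}
J.~Watrous.
\emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem{Zhandry}
M.~Zhandry.
How to record quantum queries, and applications to quantum indifferentiability.
In \emph{Proceedings of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
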